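# A SHORT PROOF OF THE MINIMUM OBSERVATION COUNT FOR SAVED ATTENTION OUTPUTS

Claude

*Autonomous unpublished manuscript*

## Abstract

How many attention outputs at one query determine the outputs of all unions of $g$ cache groups? Anonymous (2026) gave the generic answer at Value width $d$. It is $g+\lceil g/d\rceil$ when the background mean is supplied and one more when it is unknown, for $g\ge3$. Their construction uses six seed cases, four numerical determinants and three extension arguments. We prove the full theorem with one mask pattern and one rank check. Toggling groups from a base mask covers both background models. The rank check takes place at zero mass, where it reduces to adding coordinates. We also prove the adaptive lower bound and the counts for one and two groups.

## 1 Introduction

An attention output is a weighted average of cached Values. Saving it preserves the average but loses the total weight. Outputs of separate groups therefore leave the output of their union undetermined, and further calls are needed to find the weights. For example, five groups with two-dimensional Values have 31 nonempty unions. Nine suitable calls generically determine all of them, and eight do not.

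The general count is Theorem 1 of *Auditing KV-Cache Retention with Saved Attention Outputs* (Anonymous, 2026). Its lower bound compares the number of unknowns with the number of observed coordinates. The hard part is to find masks that attain this bound. The original construction branches on the Value width, on whether the background mean is known and, at width two, on the parity of $g$. We ask: *can one construction and one calculation cover all these cases?*

Two observations show that they can. First, the equations keep their form when groups are toggled from an arbitrary base mask. An unknown background then costs one call for the base. Second, generic rank may be tested at a point that no cache realizes. We set the group masses to zero and keep their numerators nonzero. Attention becomes additive at that point, and the kernel can be read off.

Sections 3 and 4 contain the whole proof. The source paper also has an independent theorem on certificates for later queries, whose proof is already direct. Appendix A condenses that argument for completeness.

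## 2 Related work

The only earlier proof of the count that we know is in Appendices B.1–B.3 of Anonymous (2026). We keep three of its ideas. Singleton records eliminate the group means. One nonzero minor gives generic rank. Restriction to successive level sets defeats an adaptive procedure. Our contributions are the mask pattern, the change of base and the zero-mass test. Our lower bound is their argument applied one scalar at a time. No lemma from that paper is assumed. Table 1 compares the proofs.

**Table 1:** Ingredients of the two proofs.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Masks for $g\ge3$ | Six seed cases, extended block by block | One pattern |
| Unknown background | Separate elimination and seeds | A different base mask |
| Full rank | A matrix factorization, determinants of orders 3, 4, 5 and 6, three extension arguments | One coordinate sum |
| Lower bound | Constant-rank theorem on nested manifolds | Implicit function theorem for one equation |
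| Two groups | Three cases, two more determinants | One identity |

Recovering weights from averages also arises in choice theory. Ahn et al. (2018) study the Luce model when only average choices are observed. Hamze Bajgiran & Owhadi (2021) characterize weighted averaging rules whose range is not contained in a line, with weights unique up to scale. These characterizations concern the averages over all menus. The present count concerns a smallest family of masks and includes scalar Values.

The problem can also be viewed as camera resectioning, with the vertices of a Boolean cube as scene points. Clearing denominators is then the direct linear transformation, and our zero-mass point is an affine camera (Hartley & Zisserman, 2004). Duff & Rydell (2024) study resectioning between projective spaces of other dimensions. Masks cannot be moved into general position, so their rank needs its own proof.

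Regularity matters for adaptive lower bounds. Krieg et al. (2024) approximate any vector in $\mathbb R^D$ to arbitrary accuracy with $\lceil\log_2D\rceil+1$ adaptive continuous measurements. As in the source theorem, we consider exact recovery from $C^1$ responses.

## 3 Background and the recovery task

Fix a query $q\ne0$ in $\mathbb R^{d_k}$. Row $j$ has Key $k_j\in\mathbb R^{d_k}$ and Value $v_j\in\mathbb R^d$. The rows are partitioned into nonempty groups $G_0,\dots,G_g$. The background $G_0$ is always retained. Define

$$
P_i=\sum_{j\in G_i}e^{q^\top k_j/\sqrt{d_k}},\qquad 
\mu_i=\frac1{P_i}\sum_{j\in G_i}e^{q^\top k_j/\sqrt{d_k}}v_j,\qquad 
p_i=\frac{P_i}{P_0}.
$$

A mask $S\subseteq[g]=\{1,\dots,g\}$ has output

$$
y_S=\frac{\mu_0+\sum_{i\in S}p_i\mu_i}{Z_S},\qquad Z_S=1+\sum_{i\in S}p_i. \tag{1}
$$

A *call* returns $y_S$ exactly for one nonempty $S$. The task is to recover $y_S$ for all nonempty $S$. The mask $[g]$ is called *intact*. Formula (1) also defines $y_\varnothing=\mu_0$, but this mask cannot be called.

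A *source* consists of positive masses $p_1,\dots,p_g$ and means $\mu_0,\dots,\mu_g$. In the *known* model, $\mu_0$ is fixed and supplied. In the *hidden* model, it is another unknown. The sources form an open set $\Theta\subseteq\mathbb R^D$, where

$$
D_{\rm known}=g+gd,\qquad D_{\rm hidden}=g+(g+1)d. \tag{2}
$$

Every source comes from a cache. With $p_0=1$, give each row of $G_i$ the Value $\mu_i$ and the Key $\sqrt{d_k}\log(p_i/|G_i|)\,q/\|q\|_2^2$.

A *chart* is a nonempty open set $U\subseteq\Theta$. It is *task-injective* if the outputs of the nonempty masks distinguish its points. The source paper also allows a restricted class of caches with a $C^1$ realization of a chart. Composing responses with that realization gives $C^1$ functions on $U$, so this setting is included below.

## 4 Exact recovery from a base mask

Fix a base mask $A\subseteq[g]$. Toggling the groups in $J$ gives the symmetric difference $A\triangle J$. Put $\sigma_i=-1$ for $i\in A$ and $\sigma_i=1$ otherwise. Define

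$$
r_i=\sigma_ip_i/Z_A,\qquad z_J=y_{A\triangle J}-y_A,\qquad z_i=z_{\{i\}}.
$$

Toggling $i$ adds $\sigma_ip_i$ to the denominator of (1) and $\sigma_ip_i\mu_i$ to its numerator. Hence

$$
\Big(1+\sum_{i\in J}r_i\Big)z_J=\sum_{i\in J}r_i(\mu_i-y_A),
\qquad 1+\sum_{i\in J}r_i=\frac{Z_{A\triangle J}}{Z_A}>0. \tag{3}
$$

The case $J=\{i\}$ reads $r_i(\mu_i-y_A)=(1+r_i)z_i$. Substituting this into (3) removes the means:

$$
\sum_{i\in J}r_i\,(z_J-z_i)=\sum_{i\in J}z_i-z_J. \tag{4}
$$

Once the base and its single toggles are recorded, each further call gives $d$ linear equations in the $g$ unknowns $r_i$.

**Theorem 1** (Minimum observation count; Anonymous, 2026). *Let $d\ge1$ and $g\ge3$, and put*

$$
N_{\rm known}=g+\lceil g/d\rceil,\qquad N_{\rm hidden}=g+1+\lceil g/d\rceil .
$$

*In each model, a fixed family of this many nonempty masks, including the intact mask, recovers every output outside a closed exceptional rank set with empty interior.*

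*No procedure with fewer calls recovers every output on a task-injective chart. This holds even for deterministic adaptive calls with arbitrary $C^1$ responses of width at most $d$.*

*In both models, the minimum count is one when $g=1$ and three when $g=2$.*

### 4.1 One mask pattern

Let $g\ge3$ and $m=\lceil g/d\rceil$. Cut $[g]$ into consecutive blocks $I_1,\dots,I_m$ of size $d$, the last possibly shorter. Set

$$
J_1=[g],\qquad J_\ell=[g]\setminus I_\ell\quad(2\le\ell\le m).
$$

Each $J_\ell$ contains $I_1$, which is a largest block. Thus $1\in J_\ell$ and $|J_\ell|\ge g/2>1$. The pattern

$$
\mathcal F=\big\{\varnothing,\ \{1\},\dots,\{g\},\ J_1,\dots,J_m\big\}
$$

therefore has $g+1+m$ distinct members. We record $y_{A\triangle J}$ for all $J\in\mathcal F$.

- **Known model.** Take $A=\varnothing$. Then $y_A$ is supplied, so $g+m$ calls remain. The mask $J_1$ is intact.
- **Hidden model.** Take $A=\{2,\dots,g\}$. This set omits $1$ and has at least two elements, so $A\notin\mathcal F$. All $g+1+m$ masks $A\triangle J$ are therefore nonempty. The mask $A\triangle\{1\}$ is intact.

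In the five-group example, the nine hidden-model masks are $2345$, $12345$, $345$, $245$, $235$, $234$, $1$, $134$ and $15$.

Stack (4) for $J_1,\dots,J_m$, and call the $md\times g$ coefficient matrix $M$. The matrix and the right side depend only on the records. If $\operatorname{rank}M=g$, they determine $r$. Since $r_i\neq0$, the single toggles give $\mu_1,\dots,\mu_g$. Equation (3) then gives every output. At $J=A$ it gives $\mu_0$ and $1/Z_A$, and hence $p_i=\sigma_iZ_Ar_i$. So full column rank determines the entire source.

### 4.2 Generic rank from zero masses

**Lemma 2.** *The set $E=\{\theta\in\Theta:\operatorname{rank}M<g\}$ is closed in $\Theta$ and has empty interior.*

*Proof.* Closedness follows from continuity. For $i\geq1$, replace the coordinate $\mu_i$ by $w_i=p_i\mu_i$. This change of coordinates is a homeomorphism of $\Theta$. By (1), each $g\times g$ minor of $M$ is now a polynomial divided by a product of normalizers $Z_S$. A nonzero polynomial cannot vanish on a nonempty open set. It therefore suffices to find one point $(p,w)$ where all $Z_S\ne0$ and $M$ has rank $g$. The masses at that point need not be positive.

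Let $h_i$ be the $j$th standard basis vector of $\mathbb R^d$ when $i$ is the $j$th element of its block. Take $p=0$ and $w_i=\sigma_ih_i$, with any $\mu_0$. Then every $Z_S=1$ and $z_J=\sum_{i\in J}h_i$. The equation $Mt=0$ says that

$$
\Big(\sum_{i\in J}t_i\Big)\sum_{i\in J}h_i=\sum_{i\in J}t_ih_i
\qquad\text{for }J=J_1,\dots,J_m. \tag{5}
$$

Adding the $d$ coordinates gives $(|J|-1)\sum_{i\in J}t_i=0$. Since $|J|>1$, both sides of (5) vanish.

Thus the vectors $t_ih_i$ sum to zero over $[g]$ and over each $[g]\setminus I_\ell$ with $\ell\ge2$. By subtraction, they sum to zero over each of $I_2,\dots,I_m$, and then over $I_1$. Within a block, the $h_i$ are distinct basis vectors. Hence $t=0$. ∎

This proves attainability in both models and at every width.

### 4.3 The adaptive lower bound

**Lemma 3.** *Let $U\subseteq\mathbb R^D$ be nonempty and open. Suppose a deterministic procedure adaptively evaluates at most $n<D$ real-valued $C^1$ functions at an unknown point of $U$. Then two distinct points give the same transcript.*

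*Proof.* Use induction on $n$. If no function is evaluated, any two points work. Otherwise let $f$ be the first function.

There are a nonempty open $V\subseteq\mathbb R^{D-1}$ and an injective $C^1$ map $\phi:V\to U$ with $f\circ\phi$ constant. Indeed, if $\nabla f\ne0$ at some point, the implicit function theorem writes the level set near that point as a graph. If $\nabla f$ vanishes everywhere, take a flat disc in $U$.

The first answer is the same throughout $\phi(V)$. After composition with $\phi$, the rest of the procedure evaluates at most $n-1<D-1$ functions of class $C^1$ on $V$. By induction it confuses two points of $V$. Their images under $\phi$ are the required pair. ∎

The rules for choosing functions, stopping and decoding need no regularity. A procedure with $N$ calls reads at most $Nd$ scalars. Recovery on a task-injective chart must distinguish all its points, so $N\ge\lceil D/d\rceil$. Substituting (2) gives $N_{\rm known}$ and $N_{\rm hidden}$.

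Such charts exist. By Sections 4.1 and 4.2, every chart $U$ contains the task-injective chart $U\setminus E$.

### 4.4 One and two groups

Calling every nonempty mask takes one call for $g=1$ and three for $g=2$. For $g=1$, the output is nonconstant on every chart, so one call is necessary.

For $g=2$, every chart contains a source with $\mu_2\ne y_{\{1\}}$, because $y_{\{1\}}$ does not depend on $\mu_2$. Freeze $\mu_0$ and $p_2$ at this source. Let $(p_1,\mu_1,\mu_2)$ vary in a small open subset of $\mathbb R^{2d+1}$ that stays in the chart and preserves the inequality.

On this slice, $y_{\{2\}}$ determines $\mu_2$. Next, the identity

$$
(1+p_1+p_2)\big(y_{\{1,2\}}-y_{\{1\}}\big)=p_2\big(\mu_2-y_{\{1\}}\big)\ne0
$$

determines $p_1$. Finally, $y_{\{1\}}$ determines $\mu_1$. Recovering the three outputs therefore distinguishes all points of the slice. Lemma 3 gives $Nd\ge2d+1$, so $N\ge3$ in both models. This completes the proof of Theorem 1. ∎

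## 5 Conclusion and future work

One mask pattern attains the minimum count at every Value width. The two background models differ only in the base mask, and the rank check needs no numerical determinant.

Our masks generally differ from the original ones, so the exceptional sets need not agree. The zero-mass test proves generic invertibility but gives no bound on noise amplification for a particular cache. Choosing the base and blocks to control that amplification is a natural next problem.

## References

David S. Ahn, Federico Echenique, and Kota Saito. On path independent stochastic choice. *Theoretical Economics*, 13(1):61–85, 2018.

Anonymous. Auditing KV-cache retention with saved attention outputs. Manuscript under review for ICLR 2027, 2026.

Timothy Duff and Felix Rydell. Metric multiview geometry—a catalogue in low dimensions. arXiv:2402.00648, 2024.

Hamed Hamze Bajgiran and Houman Owhadi. Aggregation of models, choices, beliefs, and preferences. arXiv:2111.11630, 2021.

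Richard Hartley and Andrew Zisserman. *Multiple View Geometry in Computer Vision*. Cambridge University Press, second edition, 2004.

David Krieg, Erich Novak, and Mario Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468, 2024.

Maurice Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

## A The certificate for later queries

This appendix proves Theorem 2 of Anonymous (2026) and is not used above. The argument is theirs. We only treat the target as an additional record, so that the expansion is made once.

Let $\bar X=(\bar K,\bar V)$ be a reconstructed cache with $n$ rows. Its error $\delta=(\Delta K,\Delta V)$ lies in a nonempty set $\mathcal D=\{\delta\in\mathcal C:\|\delta\|_2\le R\}$. Here $\mathcal C$ is a closed box on which $|\Delta k_{ij}|\le H^K_{ij}$ and $|\Delta v_{ij}|\le H^V_{ij}$. These bounds are zero for known rows, including appended ones.

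Call $\ell\in\{0,\dots,N\}$ has query $q_\ell$ and a nonempty set of visible rows. Sums over $i$ use that set. Its attention weights on $\bar X$ are $\bar\alpha_{\ell i}$, and its output on $\bar X+\delta$ is $y_\ell$. Calls $\ell\ge1$ are records, which require $\|y_\ell-\hat y_\ell\|_2\le\epsilon_\ell$. Call $0$ is the target, with a unit direction $a$.

Choose $u\in\mathbb R$ and $c_1,\dots,c_N\in\mathbb R^d$. Put $\hat y_0=ua$, $c_0=-a$ and $\epsilon_0=0$. Define

$$
b_{\ell i}=c_\ell^\top(\hat y_\ell-\bar v_i),\qquad 
s_{\ell i}=q_\ell^\top\Delta k_i/\sqrt{d_k},\qquad 
t_{\ell i}=-c_\ell^\top\Delta v_i .
$$

The box gives

$$
|s_{\ell i}|\le\eta_{\ell i}:=\sum_j|q_{\ell j}|H^K_{ij}/\sqrt{d_k},\qquad 
|t_{\ell i}|\le\omega_{\ell i}:=\sum_j|c_{\ell j}|H^V_{ij}.
$$

Let $\gamma$ represent the linear form $\gamma^\top\delta=\sum_{\ell,i}\bar\alpha_{\ell i}(b_{\ell i}s_{\ell i}+t_{\ell i})$. Regrouped by call and row, expression (13) of the source paper is

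$$
\mathcal B(u,c)=\max_{\delta\in\mathcal D}\gamma^\top\delta+\sum_{\ell,i}\bar\alpha_{\ell i}\Big[b_{\ell i}+|b_{\ell i}|(e^{\eta_{\ell i}}-1-\eta_{\ell i})+\omega_{\ell i}(e^{\eta_{\ell i}}-1)+e^{\eta_{\ell i}}\epsilon_\ell\|c_\ell\|_2\Big].
$$

**Theorem A.1** (Later-query certificate; Anonymous, 2026). *If $\mathcal B(u,c)\le0$, then $a^\top y_0\le u$ for every $\delta\in\mathcal D$ compatible with the records. The target may be chosen after the records, and $-a$ gives a lower bound. Minimizing $u$ under this condition is a convex problem with a second-order cone formulation. Checking fixed coefficients takes $O((N+1)n(d_k+d))$ operations.*

*Proof.* Put $W_\ell=\sum_i\bar\alpha_{\ell i}e^{s_{\ell i}}>0$. By the definition of attention,

$$
\sum_i\bar\alpha_{\ell i}e^{s_{\ell i}}\big(b_{\ell i}+t_{\ell i}+\epsilon_\ell\|c_\ell\|_2\big)
=W_\ell\big[c_\ell^\top(\hat y_\ell-y_\ell)+\epsilon_\ell\|c_\ell\|_2\big].
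$$

The right side is nonnegative for each record by Cauchy–Schwarz. For the target it equals $W_0(a^\top y_0-u)$. Sum over $\ell$ and use

$$
e^s(b+t)=b+(bs+t)+b(e^s-1-s)+t(e^s-1).
$$

For $|s|\le\eta$, the power series gives $|e^s-1-s|\le e^\eta-1-\eta$ and $|e^s-1|\le e^\eta-1$. Thus $W_0(a^\top y_0-u)\le\mathcal B(u,c)$. This holds for every target, whenever it is chosen, and proves the enclosure.

In each call, only one of $c_\ell$ and $\hat y_\ell$ is an optimization variable. Hence $b_{\ell i}$ and $\gamma$ are affine in $(u,c)$, and $\mathcal B$ is convex.

For a continuous concave–convex function on a product of convex sets, maximum and infimum commute when the maximizing set is compact (Sion, 1958). Therefore

$$
\max_{\delta\in\mathcal D}\gamma^\top\delta
=\max_{\delta\in\mathcal C}\inf_\zeta\big[R\|\zeta\|_2+(\gamma-\zeta)^\top\delta\big]
=\inf_\zeta\Big[R\|\zeta\|_2+\max_{\delta\in\mathcal C}(\gamma-\zeta)^\top\delta\Big].
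$$

Every $\zeta$ gives a valid upper bound. The box maximum is a sum over coordinates, each term being the maximum of two affine functions. With $\zeta$ as an extra variable, only Euclidean norms and convex piecewise-linear terms remain. Their epigraphs give a second-order cone program. At fixed $(u,c,\zeta)$, each call–row pair costs $O(d_k+d)$ operations. ∎
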